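# Even convexity of closed convex sets, Γ-regularization, and local convexity in metrizable vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a metrizable vector topology is determined by its closed convex sets. It follows that a metrizable topological vector space, complete or not, is locally convex if and only if its closed convex sets are evenly convex, if and only if every proper lower semicontinuous convex function on it equals its Γ-regularization. If the space is also separable, it is enough that every proper closed convex subset lie in a closed half-space. Separability is essential here: we construct a non-locally convex quasi-Banach space with separating dual in which every weakly dense convex set is dense. This answers in the negative the nonseparable case of a question of Duren, Romberg and Shields on proper closed weakly dense subspaces.

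**Keywords:** Evenly convex set, Hahn–Banach theorem, Γ-regularization, quasi-Banach space, weakly dense subspace.

**Mathematics Subject Classification (2020):** 46A16, 46A22, 52A07, 90C25.

## 1 Introduction

Evenly convex sets, the intersections of open half-spaces, go back to Fenchel [3]. Vicente-Pérez and Volle [16] showed that even convexity governs Γ-regularization, subdifferentiability and perturbational duality in an arbitrary topological vector space. To connect their theory with the usual hypotheses of convex analysis, closedness and lower semicontinuity, they assume local convexity [16, Cors. 4.4 and 4.5]. We ask whether this assumption is necessary. In other words, we look for a converse of the Hahn–Banach separation theorem and of the Fenchel–Moreau theorem.

For linear subspaces, such converses have a long history. Duren, Romberg and Shields [2] raised two questions about a non-locally convex F-space (complete metrizable topological vector space) with separating dual. Must it contain a closed subspace which is not weakly closed? Must it contain a proper closed weakly dense subspace?

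Kalton [6] answered the first one: an F-space whose closed subspaces are all weakly closed is locally convex. Ribe [13] obtained partial results without completeness, but Kalton later showed that the statement is false for incomplete metrizable spaces [9, Thm. 1.3]. The second question was answered affirmatively for several classical spaces in [2, 15], and for all separable spaces by Kalton [7]. The space of [9, Thm. 1.1] shows that the dual has to be assumed separating. To our knowledge, the nonseparable case has remained undecided.

We obtain two main results. The first is that, for convex sets, completeness is irrelevant. A linear map on a metrizable space is continuous as soon as the preimages of closed convex sets are closed (Theorem 2.2). Hence the Fenchel–Moreau theorem holds in a metrizable space exactly when the space is locally convex (Theorem 3.2). Moreover, every separable metrizable space which is not locally convex contains a proper closed weakly dense convex set.

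The second is that the remaining question of Duren, Romberg and Shields has a negative answer. There is a non-locally convex quasi-Banach space of density $\aleph_1$, with separating dual, which has no proper closed weakly dense subspace, and not even such a convex subset (Theorem 4.3). In this space every point outside a closed convex set can be separated from it by a closed hyperplane, although not always strictly.

Section 2 contains the notation and the continuity criterion. The characterizations of local convexity are derived in Section 3, together with an example on the role of metrizability. The quasi-Banach space is constructed in Section 4. In Section 5 we show that, when the Fenchel–Moreau theorem fails, no other order-reversing transform between lower semicontinuous convex functions can replace conjugation. Section 6 treats duality gaps.

## 2 Closed convex sets in metrizable vector spaces

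All vector spaces are real, and topological vector spaces are separated. We write $X^*$ for the topological dual of $X$, and "weak" refers to $\sigma(X,X^*)$. The convex hull of $A\subset X$ is $\operatorname{co}A$, and its indicator function is $i_A$. A nonempty set $C\subset X$ is *evenly convex* if and only if, for each $x\notin C$,
$$\exists\, x^*\in X^*:\quad \langle x^*,x\rangle>\langle x^*,c\rangle,\quad\forall c\in C. \tag{1}$$
A function $h$ is evenly convex if its epigraph $\operatorname{epi}h$ is. Its Γ-*regularization* $h^\Gamma$ is the supremum of its continuous affine minorants [11]. We denote by $\operatorname{Conv}(X)$ the set of proper lower semicontinuous (lsc) convex functions on $X$. The Fenchel–Moreau theorem states that $h=h^\Gamma$ for all $h\in\operatorname{Conv}(X)$ when $X$ is locally convex [11, 17].

An *F-seminorm* is a subadditive function $p:X\to[0,+\infty)$ such that $p(tx)\le p(x)$ for $|t|\le1$, and $p(tx)\to0$ as $t\to0$. It defines a vector topology, possibly not separated, and it is continuous on finite-dimensional subspaces for their usual topology. Every vector topology is generated by F-seminorms, and one suffices if the origin has a countable base of neighborhoods (see [5, Ch. 2]).

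The proof of the following lemma compares an F-seminorm with its lsc hull for another topology. This device comes from Kalton's construction of basic sequences [6].

**Lemma 2.1.** *Let $p$ and $q$ be F-seminorms on a vector space $X$, and assume that $q$ is not $p$-continuous. Then there is $\delta>0$ such that, for every sequence $(d_n)$ in $X$, there is a sequence $(x_n)$ in $X$ with*
$$p(x_n-d_n)\to0\qquad\text{and}\qquad q(x)\ge\delta,\quad\forall x\in\operatorname{co}\{x_n:n\ge1\}.$$

*Proof.* Let
$$\bar q(x):=\sup_{\varepsilon>0}\ \inf\{q(x-z):p(z)<\varepsilon\}$$
be the lsc hull of $q$ for the topology of $p$. It is an F-seminorm, and $\bar q\le q$.

*Case 1: $\bar q$ is $p$-continuous.* Fix $\delta>0$ such that every $p$-neighborhood of $0$ contains a point where $q>3\delta$. Choose $r_n\in(0,1/n)$ such that $p(z)<r_n$ implies $\bar q(z)<2^{-n}\delta$, and integers $R_n\ge1$ with $q(d_n/R_n)<2^{-n}\delta$.

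Pick $z_1$ with $p(z_1)<r_1/R_1$ and $q(z_1)>3\delta$. If $p(z_n)<r_n/R_n$, then $\bar q(z_n)<2^{-n}\delta$, so there is $z_{n+1}$ with
$$p(z_{n+1})<r_{n+1}/R_{n+1},\qquad q(z_n-z_{n+1})<2^{-n}\delta .$$
Put $x_n:=d_n+R_nz_n$. Then $p(x_n-d_n)<r_n$.

Let $x=\sum\lambda_nx_n$ be a finite convex combination, and set $S:=\sum\lambda_nR_n\ge1$ and $\mu_n:=\lambda_nR_n/S$. Then
$$\frac xS=z_1+\sum_n\Big(\sum_{m>n}\mu_m\Big)(z_{n+1}-z_n)+\sum_n\mu_n\frac{d_n}{R_n}.$$
All the coefficients lie in $[0,1]$. Hence $q(x)\ge q(x/S)\ge3\delta-\delta-\delta=\delta$.

*Case 2: $\bar q$ is not $p$-continuous.* There is $\delta>0$ such that
$$\forall\,\varepsilon,s>0\ \ \exists\, z\in X:\quad p(z)<\varepsilon,\quad \bar q(sz)>2\delta. \tag{2}$$
The set $O:=\{x:\bar q(x)>\delta\}$ is $p$-open. It suffices to construct $x_n$ with $p(x_n-d_n)<1/n$ and $C_n:=\operatorname{co}\{x_1,\dots,x_n\}\subset O$.

Take $s\in(0,1)$ with $\bar q(sd_1)<\delta$, and $z$ as in (2) with $\varepsilon=1$. Then $x_1:=d_1+z\in O$.

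Suppose that $C_n\subset O$, and write $d:=d_{n+1}$. Since $C_n$ is compact and finite-dimensional, there are $\eta,s\in(0,1)$ and $\varepsilon\in(0,\frac1{n+1})$ such that
$$(1-t)c+td+y\in O\qquad\text{whenever } c\in C_n,\ 0\le t\le\eta,\ p(y)<\varepsilon, \tag{3}$$
and $\bar q(sv)<\delta$ for all $v\in\operatorname{co}(C_n\cup\{d\})$. By (2), there is $z$ with $p(z)<\varepsilon$ and $\bar q(s\eta z)>2\delta$. Put $x_{n+1}:=d+z$.

A point of $C_{n+1}$ has the form $v+tz$, with $v=(1-t)c+td$, $c\in C_n$ and $t\in[0,1]$. If $t\le\eta$, it belongs to $O$ by (3). If $t>\eta$, then
$$\bar q(v+tz)\ge\bar q(sv+stz)\ge\bar q(s\eta z)-\bar q(sv)>\delta .$$
Thus $C_{n+1}\subset O$. □

**Theorem 2.2.** *Let $X$ and $Y$ be topological vector spaces, with $X$ metrizable. A linear map $T:X\to Y$ is continuous if and only if $T^{-1}(C)$ is closed for every closed convex set $C\subset Y$.*

*Proof.* Necessity is clear. Let $p$ be an F-seminorm generating the topology of $X$. If $T$ is discontinuous, there is a continuous F-seminorm $q_0$ on $Y$ such that $q:=q_0\circ T$ is not $p$-continuous. Apply Lemma 2.1 with $d_n=0$, and let $C$ be the closed convex hull of $\{Tx_n:n\ge1\}$. Then $q_0\ge\delta$ on $C$. So $T^{-1}(C)$ contains the null sequence $(x_n)$ but not $0$. □

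**Corollary 2.3.** *Two metrizable vector topologies on a vector space coincide if they have the same closed convex sets.*

*Proof.* Apply Theorem 2.2 to the identity map, in both directions. □

## 3 Local convexity via even convexity and Γ-regularization

We first check that several forms of convex duality are equivalent in every space.

**Proposition 3.1.** *For a topological vector space $X$, the following statements are equivalent:*

(i) *Every nonempty closed convex subset of $X$ is evenly convex.*

(ii) *Every closed convex subset of $X$ is weakly closed.*

(iii) *$h=h^\Gamma$ for every $h\in\operatorname{Conv}(X)$.*

(iv) *Every $h\in\operatorname{Conv}(X)$ is evenly convex.*

(v) *Every $h\in\operatorname{Conv}(X)$ has a continuous affine minorant.*

*Proof.* (i) ⇒ (ii) Let $C$ be closed and convex, $c\in C$ and $x\notin C$. For some $t\in(0,1)$, the point $y:=(1-t)c+tx$ is outside $C$. If $x^*$ satisfies (1) for $y$, then $\langle x^*,x\rangle>\langle x^*,y\rangle\ge\sup_Cx^*$.

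(ii) ⇒ (iii) The weak topology is separated, because $\{0\}$ is weakly closed. The sublevel sets of $h$ are weakly closed, so the Fenchel–Moreau theorem applies in the weak topology.

(iii) ⇒ (iv) holds because closed half-spaces are evenly convex. For (iv) ⇒ (i), take $h=i_C$. The implication (iii) ⇒ (v) is clear.

(v) ⇒ (ii) By translation, it suffices to show that a nonempty closed convex set $C$ with $0\notin C$ does not have $0$ in its weak closure. Consider the closed convex cone
$$K:=\overline{\{(tc,r):t\ge0,\ c\in C,\ r\ge-t\}}\subset X\times\mathbb R. \tag{4}$$
Since $(0,1)\in K$, it is the epigraph of an lsc convex function $h_C$.

We have $(0,-1)\notin K$. Indeed, if a net $(t_\alpha c_\alpha,r_\alpha)$ as in (4) converged to $(0,-1)$, then eventually $t_\alpha\ge1/2$, and hence $c_\alpha\to0$. Therefore $h_C(0)=0$. Moreover $h_C$ is proper, since $h_C(x)=-\infty$ would give $(x/n,-1)\in K$ for all $n$.

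By (v), $x^*-\beta\le h_C$ for some $x^*\in X^*$ and $\beta\in\mathbb R$. Then $t\langle x^*,c\rangle-\beta\le-t$ for all $t\ge0$ and $c\in C$. So $x^*\le-1$ on $C$. □

**Definition 3.1.** We say that $X$ has the *separation property* if it satisfies the conditions of Proposition 3.1.

**Theorem 3.2.** *A metrizable topological vector space $X$ has the separation property if and only if it is locally convex. More precisely, if $X$ is not locally convex, there is a neighborhood $V$ of $0$ such that every countable subset of $X$ lies in the weak closure of a closed convex set disjoint from $V$.*

*Proof.* Locally convex spaces have the separation property by the Hahn–Banach theorem. Assume that $X$ is not locally convex, and let $q$ be an F-seminorm generating its topology. Let $(U_n)$ be a base of balanced neighborhoods of $0$ with $U_{n+1}+U_{n+1}\subset U_n$.

The sets $\operatorname{co}U_n$ define a locally convex topology, possibly not separated, which is generated by an F-seminorm $p$. Every element of $X^*$ is $p$-continuous. This topology is strictly coarser than that of $X$, so $q$ is not $p$-continuous.

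Let $\delta$ be given by Lemma 2.1, and put $V:=\{x:q(x)<\delta\}$. Given a nonempty countable set $D$, let $(d_n)$ list each of its elements infinitely often, and take $(x_n)$ from the lemma. The closed convex hull of $(x_n)$ misses $V$. Its weak closure contains $D$, because $x_n-d_n\to0$ weakly. The choice $D=\{0\}$ shows that the separation property fails. □

**Remark 3.1.** For complete $X$, the first assertion follows from Kalton's theorem on closed subspaces [6]. In general it cannot be obtained from subspaces, in view of [9, Thm. 1.3]. The case $D=\{0\}$ also shows that Mazur's lemma fails in every metrizable space which is not locally convex: some weakly null sequence does not have $0$ in its closed convex hull.

The next result is the convex counterpart of the theorem in [7]. It requires neither completeness nor a separating dual.

**Corollary 3.3.** *A separable metrizable topological vector space $X$ is locally convex if and only if every nonempty closed convex set $C\ne X$ is contained in a closed half-space.*

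*Proof.* Necessity is the Hahn–Banach theorem. If $X$ is not locally convex, Theorem 3.2 applied to a countable dense set gives a proper closed convex subset which is weakly dense. □

Two classical results of Mackey and Arens now extend to topologies which are not assumed to be locally convex.

**Corollary 3.4.** (a) *In any topological vector space with the separation property, weakly bounded sets are bounded.*

(b) *Let $X$ be a metrizable locally convex space. A vector topology $\tau$ on $X$ has the same closed convex sets as $X$ if and only if it lies between the weak topology and the topology of $X$.*

*Proof.* (a) We may assume that the weakly bounded set $B$ is absolutely convex. Its gauge is a norm on $\operatorname{span}B$, and the inclusion of this normed space is continuous into the weak topology. Preimages of closed convex sets are therefore closed. By Theorem 2.2 the inclusion is continuous, so $B$ is bounded.

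(b) Sufficiency holds because closed convex subsets of $X$ are weakly closed. Conversely, each $x^*\in X^*$ has a $\tau$-closed kernel and so is $\tau$-continuous. The identity $X\to(X,\tau)$ is continuous by Theorem 2.2. □

Metrizability cannot be omitted from Theorem 3.2, since there are non-locally convex topologies between a weak topology and the corresponding Mackey topology [4]. One might expect these to be the only exceptions. The following example shows that they are not.

**Example 3.1.** On $\ell_1$ consider the F-seminorm
$$q(x):=\Big(\sum_{n\ge1}\frac1n\min\{n|x_n|,1\}^2\Big)^{1/2}\le\|x\|_1^{1/2},$$
and let $\tau$ be generated by $q$ and $\sigma(\ell_1,c_0)$. We show that the $\tau$-closed convex sets are weak\* closed, so that $(\ell_1,\tau)$ has dual $c_0$ and the separation property. We then show that $q$ is not continuous for the Mackey topology of the pair $(\ell_1,c_0)$.

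By the Krein–Šmulian theorem and the separability of $c_0$, the first claim reduces to proving that $0$ is in the $\tau$-closed convex hull of every weak\* null sequence $(x^k)$. After passing to a subsequence and making a norm-null perturbation, we may assume that the $x^k$ have disjoint supports. We may also assume that the uniformly bounded measures $\nu_k:=\sum_n|x^k_n|\,\delta_{n|x^k_n|}$ converge weakly to a measure $\nu$ on the compact interval $[0,\infty]$.

Put $\psi_N(s):=\min\{s/N,N/s\}$, with $\psi_N(0)=\psi_N(\infty)=0$. Then
$$q\Big(\frac1N\sum_{i=1}^Nx^{k+i}\Big)^2=\frac1N\sum_{i=1}^N\int\psi_N\,d\nu_{k+i}\ \longrightarrow\ \int\psi_N\,d\nu\qquad(k\to\infty).$$
The limit tends to $0$ as $N\to\infty$, by dominated convergence. So these averages are $\tau$-null if $k=k(N)$ tends to infinity fast enough.

For the second claim we use a variant of Pták's combinatorial lemma [12]. Put $m(A):=\sum_{n\in A}1/n$. Let $\mathcal F$ be a nonempty family of finite subsets of $\mathbb N$ which is closed under taking subsets and has no infinite strictly increasing chain. We claim that, for all $a,\varepsilon>0$, there are finite sets $B$, with $\min B$ arbitrarily large, such that
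$$a\le m(B)\le2a,\qquad m(A\cap B)\le\varepsilon,\quad\forall A\in\mathcal F. \tag{5}$$

We argue by induction on the ordinal rank of $\mathcal F$, that is, the rank of $\emptyset$ for the well-founded relation $\supsetneq$. The case $\mathcal F=\{\emptyset\}$ is clear. Otherwise take an integer $N\ge4a/\varepsilon$ and choose successive sets $B_1<\dots<B_N$, where $B_k$ satisfies (5) for the numbers $a/N$ and $\varepsilon/(2N)$ and the family
$$\{\emptyset\}\cup\bigcup_{i\in B_1\cup\dots\cup B_{k-1}}\{A:i\notin A,\ A\cup\{i\}\in\mathcal F\}.$$
This is a finite union of hereditary families of smaller rank, so it has smaller rank. A set $A\in\mathcal F$ has mass at most $\varepsilon/2$ in the first $B_k$ that it meets, and at most $\varepsilon/(2N)$ in each later one. Hence $B:=\bigcup B_k$ satisfies (5).

Now let $K\subset c_0$ be nonempty and weakly compact, with norm bound $M>0$. Let $\mathcal F$ consist of the sets on which some $y\in K$ satisfies $|y_n|\ge1/4$. An infinite strictly increasing chain in $\mathcal F$ would give a weak cluster point in $K$ with infinitely many such coordinates, which is impossible.

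Take $B$ from (5) with $a=1$ and $\varepsilon=1/(2M)$. Let $x_n:=1/n$ on $B$ and $x_n:=0$ elsewhere. Then $q(x)\ge1$, whereas $|\langle x,y\rangle|\le m(B)/4+M\varepsilon\le1$ for all $y\in K$. Thus every Mackey neighborhood of $0$ contains a point where $q\ge1$.

## 4 Separation in a non-locally convex quasi-Banach space

We now show that separability is needed both in Corollary 3.3 and in the theorem of [7]. The space is a twisted sum in the sense of Kalton [8] and Ribe [14]. As in Kalton and Peck [10], the twisting map is built from Lipschitz functions of the logarithm. Our choice assigns one logarithmic scale to each coordinate of $\ell_{1/2}$, so that these coordinates can be controlled through the weights of a convex combination.

The space $\ell_{1/2}$ carries the quasi-norm $\|v\|_{1/2}:=(\sum_j|v_j|^{1/2})^2\ge\|v\|_1$, whose square root is subadditive. We write $f_j$ for its unit vectors and $P_j$ for the projection onto the first $j$ coordinates. The set
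$$Q:=\{v:|v_j|\le4^{-j},\ \forall j\ge1\}$$
is convex and compact, and it lies in the unit ball of $\ell_{1/2}$. On each multiple of $Q$, coordinatewise convergence implies convergence in $\ell_{1/2}$.

Let $I$ be a set of cardinality $\aleph_1$. Let $Z:=\ell_1(I)$, with norm $\|\cdot\|$ and unit vectors $e_\iota$, and let $E:=\ell_1\times Z$, with the norm $\|(w,z)\|_E:=\|w\|_1+\|z\|$.

Let $\theta:\mathbb R\to[-1,1]$ be the continuous function which vanishes outside $(0,4)$, satisfies $\theta(1)=1$ and $\theta(3)=-1$, and is affine on $[0,1]$, $[1,3]$ and $[3,4]$. It is $1$-Lipschitz. Put $t_0:=1$ and choose integers $N_j$ with
$$t_j:=\log N_j\ge4^jt_{j-1},\qquad j\ge1. \tag{6}$$
In particular $N_j\ge t_j\ge4^j$. For $a\in\mathbb R$ and $z\in Z$ define
$$g_j(a):=a\,\theta\Big(\frac{-\log|a|}{t_j}\Big),\qquad G_j(z):=\sum_{\iota\in I}g_j(z_\iota),\qquad G(z):=(G_j(z))_{j\ge1},$$
with $g_j(0):=0$. The map $G$ is odd, and $G(e_\iota)=0$. For $a>0$ we put
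$$D(z,a):=a^{-1}G(az)-G(z).$$

**Lemma 4.1.** *Let $z,z'\in Z$ and $a>0$. Then:*

(a) $\|G(z)-G(z')\|_1\le2\|z-z'\|$, *and* $\|D(z,a)-D(z',a)\|_1\le4\|z-z'\|$.

(b) $|D_j(z,a)|\le\|z\|\,|\log a|/t_j$ *for all $j$.*

(c) $G(z+z')-G(z)-G(z')\in(\|z\|+\|z'\|)\,Q$.

(d) *If $(s_k)$ is bounded in $Z$ and tends to $0$ coordinatewise, then $G(z+s_k)-G(z)-G(s_k)\to0$ in $\ell_{1/2}$.*

*Proof.* (a) For $s>0$, let $j_0\ge1$ be the first index with $s<4t_{j_0}$. Then $\theta(s/t_j)=0$ for $j<j_0$, and $|\theta(s/t_j)|\le s/t_j\le4^{1-j}$ for $j>j_0$. Hence $\sum_j|\theta(s/t_j)|\le4/3$ for every real $s$. Therefore, almost everywhere,
$$\sum_j|g_j'|\le\frac43+\sum_j\frac1{t_j}\le2 .$$
This gives $\sum_j|g_j(b)-g_j(c)|\le2|b-c|$ for all real $b,c$, and both estimates follow.

(b) This is the Lipschitz property of $\theta$.

(c) For $b,c>0$,
$$|g_j(b+c)-g_j(b)-g_j(c)|\le\frac{b\log(1+c/b)+c\log(1+b/c)}{t_j}\le\frac{b+c}{t_j}.$$
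Since $g_j$ is odd, and two of the numbers $b$, $c$, $-b-c$ always have the same sign, the bound $(|b|+|c|)/t_j$ holds for all real $b,c$. Now sum over $I$.

(d) By (c), these vectors lie in a fixed multiple of $Q$. Their $j$th coordinates are bounded in modulus by $4\sum_\iota\min\{|z_\iota|,|(s_k)_\iota|\}$, which tends to $0$ by dominated convergence. □

Define the homogeneous map $F(z):=\|z\|\,G(z/\|z\|)$, with $F(0):=0$. Then $\|F(z)\|_1\le2\|z\|$. As $F(z)-G(z)=D(z,1/\|z\|)$ for $z\neq0$, Lemma 4.1(b) gives
$$F(z)-G(z)\in2Q\qquad\text{if }\|z\|\le2. \tag{7}$$
Combining this with Lemma 4.1(c) when $\|z\|+\|z'\|=1$, and using homogeneity, we get
$$\|F(z+z')-F(z)-F(z')\|_{1/2}\le7(\|z\|+\|z'\|),\quad\forall z,z'\in Z.$$
Consequently,
$$\mathcal X:=\{(w,z)\in E:w-F(z)\in\ell_{1/2}\},\qquad\|(w,z)\|_{\mathcal X}:=\|w-F(z)\|_{1/2}+\|z\|,$$
is a quasi-normed linear space. The main step is the following lemma.

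**Lemma 4.2.** *Let $C\subset\mathcal X$ be convex. Assume that, for uncountably many $\iota\in I$, there is $x\in C$ with $\|x-(0,e_\iota)\|_E\le1/10$. Then $C$ contains a point $x$ with $\|x\|_{\mathcal X}\le38$.*

*Proof.* By (7), the set
$$S:=\{w-G(z):(w,z)\in C,\ \|z\|\le2\}$$
is contained in $\ell_{1/2}$.

*Step 1: extraction of a sequence.* Since $\ell_{1/2}$ is separable and metrizable, there are distinct indices $\iota_k$ and points $x_k=(w_k,z_k)\in C$ such that $\|x_k-(0,e_{\iota_k})\|_E\le1/10$ and $w_k-G(z_k)$ converges in $\ell_{1/2}$. Call the limit $u$. Lemma 4.1(a) and $G(e_\iota)=0$ give
$$\|u\|_1\le1/5. \tag{8}$$

The supports of the $z_k$ have countable union. So we may assume that $z_k$ converges coordinatewise to some $r$, and then $\|r\|\le1/10$. The vectors $s_k:=z_k-r$ tend to $0$ coordinatewise and satisfy $\|s_k-e_{\iota_k}\|\le1/5$. By Lemma 4.1(d),
$$w_k-G(r)-G(s_k)\to u\quad\text{in }\ell_{1/2}. \tag{9}$$

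For fixed $a$, the vectors $D(s_k,a)$ lie in the compact set $2|\log a|\,Q$. By a diagonal argument we may assume that, for every rational $a\in(0,1]$, they converge in $\ell_{1/2}$ to a vector $d(a)$. Lemma 4.1(b) gives
$$|d_i(a)|\le2|\log a|/t_i,\quad\forall i\ge1. \tag{10}$$

*Step 2: if $a_1,\dots,a_n$ are positive rationals with sum $1$, then*
$$u-\sum_{m=1}^na_m\,d(a_m)\in\overline S, \tag{11}$$
*where the closure is taken in $\ell_{1/2}$.*

Let $(w,z):=\sum_ma_mx_{k_m}\in C$. Then $\|z\|\le2$ and $z=r+\sum_ma_ms_{k_m}$, and
$$\begin{aligned}w-G(z)={}&\sum_ma_m\big[w_{k_m}-G(r)-G(s_{k_m})\big]-\sum_ma_mD(s_{k_m},a_m)\\&-\Big[G(z)-G(r)-\sum_mG(a_ms_{k_m})\Big].\end{aligned}$$
By (9), the first line tends to the vector in (11) as all the $k_m$ tend to infinity. With $y_m:=r+\sum_{l<m}a_ls_{k_l}$, the last bracket is the sum of the $n$ terms
$$G(y_m+a_ms_{k_m})-G(y_m)-G(a_ms_{k_m}).$$
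By Lemma 4.1(d), each of them can be made arbitrarily small in $\ell_{1/2}$ by choosing $k_1,\dots,k_n$ large enough, in this order. This proves (11).

*Step 3: choice of the weights.* Put $a_j^+:=N_j^{-1}$ and $a_j^-:=N_j^{-3}$. We have
$$D_i(e_\iota,a_j^+)=\theta(t_j/t_i),\qquad D_i(e_\iota,a_j^-)=\theta(3t_j/t_i).$$
By (6), $P_jD(e_\iota,a_j^\pm)=\pm f_j$. By Lemma 4.1(a), the vectors $v_j^\pm:=P_jd(a_j^\pm)$ therefore satisfy
$$\|v_j^\pm\mp f_j\|_1\le4/5. \tag{12}$$

Choose $J\ge1$ with $\|u-P_Ju\|_{1/2}\le1$. By (12), every norm-one functional on $(\mathbb R^J,\|\cdot\|_1)$ takes a value at least $1/5$ at one of the vectors $v_j^\pm$, $j\le J$. By (8) and separation in $\mathbb R^J$, we can write $P_Ju$ as a convex combination
$$P_Ju=\sum_{j\le J,\ \pm}\lambda_j^\pm v_j^\pm .$$

Let $\mu_j^\pm$ be the largest integer multiple of $a_j^\pm$ not exceeding $\lambda_j^\pm$. Let $b:=1-\sum\mu_j^\pm$, a rational number in $[0,1]$. Apply Step 2 to the list of weights consisting of $\mu_j^\pm/a_j^\pm$ copies of each $a_j^\pm$, together with $b$ if $b>0$. The vector in (11) becomes
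$$(u-P_Ju)+\sum(\lambda_j^\pm-\mu_j^\pm)v_j^\pm-\sum\mu_j^\pm\big(d(a_j^\pm)-v_j^\pm\big)-b\,d(b),$$
where the last term is omitted if $b=0$. We bound the modulus of the $i$th coordinate of each of the last three terms.

- In the first sum only $j\ge i$ contribute. By (12), the bound is $\sum_{j\ge i}4/N_j\le6\cdot4^{-i}$.
- In the second sum only $j<i$ contribute. By (10), the bound is $6t_{i-1}/t_i\le6\cdot4^{-i}$.
- For the last term, (10) gives $2b|\log b|/t_i\le4^{-i}$.

So $\overline S$ meets $(u-P_Ju)+13Q$. By (7), there is $(w,z)\in C$ with $\|z\|\le2$ such that $w-F(z)$ is the sum of an element of $15Q$ and two elements of the unit ball of $\ell_{1/2}$. Hence
$$\|(w,z)\|_{\mathcal X}\le(\sqrt{15}+2)^2+2\le38 .\qquad\square$$

**Theorem 4.3.** *The space $\mathcal X$ is a quasi-Banach space of density $\aleph_1$. Its dual separates points, and it is not locally convex. For every nonempty closed convex set $C\subset\mathcal X$ and every $x\in\mathcal X\setminus C$, there is $x^*\in\mathcal X^*\setminus\{0\}$ such that*
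$$\langle x^*,x\rangle\ge\langle x^*,c\rangle,\quad\forall c\in C. \tag{13}$$
*In particular, every weakly dense convex subset of $\mathcal X$ is dense, and $\mathcal X$ has no proper closed weakly dense subspace.*

*Proof.* The space contains $\ell_{1/2}\times\{0\}$ isometrically, so it is not locally convex. The quotient by this separable subspace is $Z$, which gives the density. Since $\|\cdot\|_E\le3\|\cdot\|_{\mathcal X}$, the inclusion into the Banach space $E$ is continuous, and so $\mathcal X^*$ separates points.

Let $x_n=(w_n,z_n)$ be a Cauchy sequence in $\mathcal X$. Then $z_n\to z$ in $Z$. The points $x_n':=x_n+(F(z-z_n),z-z_n)$ satisfy $\|x_n'-x_n\|_{\mathcal X}\to0$, and $(x_n'-x_1')$ is a Cauchy sequence in $\ell_{1/2}\times\{0\}$. Hence $(x_n)$ converges, and $\mathcal X$ is complete.

To prove (13), we may assume that $x=0$. Suppose that no such functional exists. The space $\mathcal X$ contains all the vectors $(f_j,0)$ and $(0,e_\iota)$, so it is dense in $E$. Thus nonzero elements of $E^*$ restrict to nonzero elements of $\mathcal X^*$. By the Hahn–Banach theorem in $E$, the origin lies in the $E$-closure of $C$, and the convex cone $\bigcup_{t>0}tC$ is dense in $E$.

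For each $\iota\in I$ choose $c_\iota\in C$ and $\rho_\iota>0$ with
$$\|\rho_\iota^{-1}c_\iota-(0,e_\iota)\|_E\le1/20 .$$
There is $\rho>0$ such that $\rho_\iota\ge\rho$ for uncountably many $\iota$. Let $0<\varepsilon<\rho$, and pick $c\in C$ with $\|c\|_E\le\varepsilon/20$. For each of these indices, the point
$$\frac1\varepsilon\Big[\frac{\varepsilon}{\rho_\iota}\,c_\iota+\Big(1-\frac{\varepsilon}{\rho_\iota}\Big)c\Big]\in\varepsilon^{-1}C$$
is within $1/10$ of $(0,e_\iota)$ in $E$. By Lemma 4.2, $C$ contains a point of quasi-norm at most $38\varepsilon$. As $\varepsilon$ is arbitrarily small and $C$ is closed, $0\in C$, a contradiction.

Finally, (13) places every nonempty proper closed convex subset in a closed half-space, so no such set is weakly dense. □

**Remark 4.1.** It follows that every quotient of $\mathcal X$ by a proper closed subspace has a nonzero dual. On the other hand, Theorem 3.2 shows that $\mathcal X$ contains closed convex sets which are not evenly convex. Thus the strict separation (1) of points from closed convex sets characterizes local convexity among all metrizable spaces. The non-strict separation (13) characterizes it among separable metrizable spaces, but already fails to do so at density $\aleph_1$.

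## 5 Conjugacy for lower semicontinuous convex functions

Evenly convex functions admit a conjugation scheme in every topological vector space [16, Section 5]. One may hope that lsc convex functions also have a duality, given by some transform other than that of Legendre and Fenchel. We rule this out for order-reversing bijections onto a class of the same kind. The idea of recognizing indicators of points by their order properties is taken from Artstein-Avidan and Milman [1].

**Theorem 5.1.** *A topological vector space $X$ has the separation property if and only if there are a topological vector space $Y$ and a bijection $\Phi:\operatorname{Conv}(X)\to\operatorname{Conv}(Y)$ such that*
$$g\le h\iff\Phi g\ge\Phi h .$$
*For metrizable $X$, such a bijection exists if and only if $X$ is locally convex.*

*Proof.* (Necessity) Take $Y:=(X^*,\sigma(X^*,X))$ and the Legendre–Fenchel conjugation.

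(Sufficiency) Let $h\in\operatorname{Conv}(X)$. Choose $y\in Y$ such that $\beta:=(\Phi h)(y)$ is finite, and put $g:=\Phi^{-1}(i_{\{y\}}+\beta)$. Then $g\le h$. By Proposition 3.1(v), it is enough to show that $g$ is continuous and affine.

The majorants of $i_{\{y\}}+\beta$ in $\operatorname{Conv}(Y)$ are totally ordered. Hence so are the minorants of $g$ in $\operatorname{Conv}(X)$. Let $k$ be such a minorant, and let $s_0:=\sup\{s\ge0:k\le g-s\}$, which is finite. Then $k\le g-s_0$, and $k\ge g-s$ for all $s>s_0$. So every such minorant differs from $g$ by a constant.

For $u\in X$ and $a\in\mathbb R$, consider
$$k_{u,a}(x):=\min_{0\le t\le1}\{g(x-tu)+ta\}.$$
Its epigraph is the sum of $\operatorname{epi}g$ and a compact segment. So $k_{u,a}\in\operatorname{Conv}(X)$, and $k_{u,a}\le g$. The two functions thus have the same effective domain. Since $u$ is arbitrary, $g$ is finite everywhere.

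Suppose that $\varphi(r):=g(x+ru)$ is not affine for some $x$ and $u$. Choose $r_1$, $r_2$ and $a$ such that the left derivatives satisfy $\varphi'_-(r_1)<a<\varphi'_-(r_2)$. Then $k_{u,a}=g$ at $x+r_1u$, while $k_{u,a}<g$ at $x+r_2u$. This is a contradiction, so $g$ is affine. Being lsc, it is bounded below near $0$, and hence it is continuous.

The last assertion follows from Theorem 3.2. □

## 6 Application to convex perturbational duality

Let $U$ be a set and $H:U\times X\to\overline{\mathbb R}$ a perturbation function. As in [16, Section 6], consider the problems
$$(P)\quad\inf_{u\in U}H(u,0),\qquad\qquad(D)\quad\sup_{x^*\in X^*}\ \inf_{(u,x)\in U\times X}\{H(u,x)-\langle x^*,x\rangle\},$$
and the set
$$\Omega:=\{(x,r)\in X\times\mathbb R:\exists\,u\in U,\ H(u,x)\le r\}.$$
For the value function $h(x):=\inf_{u}H(u,x)$, one has $\inf(P)=h(0)$ and $\sup(D)=h^\Gamma(0)$.

By [16, Cor. 6.2], there is no duality gap, in any topological vector space, if $\Omega$ is evenly convex and $\inf(P)<+\infty$. We can now determine the metrizable spaces in which the classical closedness condition is enough.

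**Theorem 6.1.** *Let $X$ be a metrizable topological vector space.*

(a) *If $X$ is locally convex, $\Omega$ is closed and convex, and $\inf(P)$ is finite, then $\inf(P)=\sup(D)$.*

(b) *If $X$ is not locally convex, then for every $\gamma\in(0,+\infty]$ there is a perturbation function for which $\Omega$ is closed and convex, $\min(P)=0$ and $\sup(D)=-\gamma$.*

*Proof.* (a) This part is classical. The closed set $\Omega$ lies between the strict epigraph and the epigraph of $h$, so it equals $\operatorname{epi}h$. An lsc convex function which is finite at a point is proper. The Fenchel–Moreau theorem gives $h(0)=h^\Gamma(0)$.

(b) By Theorem 3.2, there is a closed convex set $C$ which does not contain $0$ but has $0$ in its weak closure. Let $h_C$ be the function with epigraph (4), and put $h:=\max\{h_C,-\gamma\}$. Take $U:=\mathbb R$, with $H(u,x):=u$ if $h(x)\le u$, and $H(u,x):=+\infty$ otherwise. The value function is $h$, the set $\Omega=\operatorname{epi}h$ is closed and convex, and $\min(P)=h(0)=0$.

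For $0<t<\gamma$ we have $h\le-t$ on $tC$, and $0$ lies in the weak closure of $tC$. Every continuous affine minorant of $h$ is therefore at most $-t$ at $0$. Thus $h^\Gamma(0)\le-\gamma$. The reverse inequality holds because $h\ge-\gamma$. □
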